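# A SHARP THRESHOLD FOR GLOBALLY OPTIMAL ORTHOGONAL CONGRUENCE ROTATION

Claude

*Autonomous unpublished manuscript*

Existing algorithms for rotating a loading matrix orthogonally to a maximal sum of congruences with a target may stop at a local maximum. The present paper determines up to which level of misfit the global maximum can be found efficiently. Let the loss be the amount by which the best orthogonal rotation falls short of the best oblique one, and let λ be the smallest eigenvalue of a normalized cross-product matrix of the projected target. If this matrix has a bounded condition number and the loss stays below λ/2 by a fixed fraction, the global maximum can be attained to any prescribed number of decimals in polynomial time, however ill-conditioned the (full rank) loading matrix is. If the loss may exceed λ/2 by any fixed fraction, the problem is NP-hard, even when the target is an identity matrix. If collinear targets are allowed, it is NP-hard to approach the maximal mean congruence within a certain constant, even when a nearly perfect match exists. The degree of the polynomial time bound is large, so the algorithm serves to locate the threshold rather than to replace current practice.

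*Key words:* matching, Procrustes rotation, congruence, global optimization, computational complexity.

Whether two studies have produced the same factors is commonly judged from congruence coefficients (Tucker, 1951). Brokken (1983) therefore proposed to rotate a loading matrix $A$ $(n\times r)$ towards a target $B$ $(n\times r)$ by the orthonormal matrix $T$ that maximizes the sum of the congruences $\phi_l$ between corresponding columns of $AT$ and $B$. With $C=A'A$ and $\mathbf w_l=A'\mathbf b_l/\|\mathbf b_l\|$, this sum is

$$\mathrm f(T)=\sum_{l=1}^r\phi_l=\sum_{l=1}^r \mathbf w_l'\mathbf t_l\,(\mathbf t_l'C\mathbf t_l)^{-1/2}.\tag{1}$$

Its global maximum will be denoted by $f^*$. Unlike least squares Procrustes rotation, the problem has no known closed-form solution.

Kiers and Groenen (1996) derived a majorization algorithm that increases f monotonically. They observed that the Procrustes start becomes poorer when the factors differ widely in importance, and that random starts often end in inferior local maxima. Whether $f^*$ can be found with certainty remained open. The matter is of some consequence, because a low congruence is evidence against factor invariance only if no better rotation has been overlooked.

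To state the answer, suppose that $W=(\mathbf w_1,\dots,\mathbf w_r)$ is nonsingular, so that $A$ has full column rank. The largest congruence attainable for column $l$ alone is $\beta_l=(\mathbf w_l'C^{-1}\mathbf w_l)^{1/2}$. Hence $\sum\beta_l$ is the maximum over oblique rotations (cf. Korth & Tucker, 1976), and $\sum\beta_l-f^*$ is the *loss* due to orthogonality. Define

$$K=\mathrm{Diag}(\beta_l)^{-1/2}\,W'C^{-1}W\,\mathrm{Diag}(\beta_l)^{-1/2},\tag{2}$$

and let $\lambda$ be its smallest eigenvalue. This is the cross-product matrix of the target columns, projected on the column space of $A$ and scaled to sums of squares $\beta_l$. It depends on $A$ only through that space. All data are taken to be rational, $r$ is part of the input, and time is counted in bit operations.

*Theorem 1.* Fix $0<\rho<1$ and $\kappa\ge1$. Suppose that $W$ is nonsingular, that $K$ has condition number at most $\kappa$, and that

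$$\sum_l\beta_l-f^*\le\rho^2\lambda/2.\tag{3}$$

Then a deterministic algorithm finds an orthonormal $T$ with $\mathrm f(T)\ge f^*-\varepsilon$, in time polynomial in the length of the input and $\log(1/\varepsilon)$. The polynomial depends only on $\rho$ and $\kappa$.

*Corollary.* The same conclusion holds if $A$ has full column rank, $B$ has nonzero orthogonal columns, and $f^*\ge r-\rho^2/2$.

*Theorem 2.* Fix $\gamma>0$, and consider data with $B=I$, $A$ nonsingular, and $f^*\ge r-1/2-\gamma$. For these data $K=I$ and all $\beta_l=1$. Unless P = NP, no algorithm finds an orthonormal $T$ with $\mathrm f(T)\ge f^*-\varepsilon$ for all such data in time polynomial in the length of the input and $1/\varepsilon$.

Thus the constant $1/2$ in (3) cannot be increased. The next result shows that high congruences alone do not help when the target may be collinear.

*Theorem 3.* There is a constant $\delta_0>0$ such that the following holds for every $\varepsilon>0$, unless P = NP. No polynomial time algorithm attains a mean congruence of $1-\delta_0$ on all data for which some rotation makes every congruence at least $1-\varepsilon$.

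The closest earlier results concern quadratic functions. Shu (2026) proved that the unbalanced Procrustes problem is NP-hard. Tang, Khoo, Lai, and Lim (2026) showed that a quadratic function of a columnwise orthonormal matrix can be optimized by semidefinite programming when its quadratic part is small relative to the smallest singular value of its linear part, and they proved hardness at a nearby scale. These results do not cover (1), in which each column is divided by a length that depends on the solution. Moreover, Theorem 1 places no bound on the spread of the eigenvalues of $C$. For (1), no hardness result or threshold of the present kind seems to have been published.

The first section collects the inequalities that are needed. The algorithm is derived in the second section and summarized in the third. The fourth section contains the proofs of Theorems 2 and 3.

## Some Inequalities for Locating the Optimal Rotation

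Below, $\|\cdot\|$ is the Euclidean (Frobenius) norm, $\|\cdot\|_2$ is the spectral norm, and $\langle X,Y\rangle=\mathrm{tr}\,X'Y$. For positive definite $G$ we write $\|X\|_G=\|G^{1/2}X\|$. For $0<\sigma<1$, let $\mathcal B=\{X:\|X-I\|_2\le\sigma\}$, and let $\mathcal B^{-1}$ be the set of inverses of its members.

*Lemma 1.* $\mathcal B^{-1}=\{Y:\|(1-\sigma^2)Y-I\|_2\le\sigma\}$. Hence $\mathcal B^{-1}$ is convex, and its members have spectral norm at most $1/(1-\sigma)$ and diagonal elements at least $1/2$.

*Proof.* We have $Y^{-1}\in\mathcal B$ iff $\|\mathbf v-Y\mathbf v\|\le\sigma\|Y\mathbf v\|$ for all $\mathbf v$. Now use

$$\|(1-\sigma^2)Y\mathbf v-\mathbf v\|^2-\sigma^2\|\mathbf v\|^2=(1-\sigma^2)\left(\|\mathbf v-Y\mathbf v\|^2-\sigma^2\|Y\mathbf v\|^2\right).\qquad\square$$

*Lemma 2.* Let $M$ and $D$ be nonsingular, and suppose that $X=MZD\in\mathcal B$ and $Y=D^{-1}Z'M^{-1}\in\mathcal B^{-1}$. Let $T_0=Z(Z'Z)^{-1/2}$. Then $MT_0D\in\mathcal B$, and $\|MT_0D-I\|\le2\max(\|X^{-1}-I\|,\|Y-I\|)$.

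*Proof.* The singular value decomposition of $Z$ gives the integral formula (cf. Higham, 1994)

$$T_0=\frac2\pi\int_0^{\pi/2}(Z^{-1}\cos^2\theta+Z'\sin^2\theta)^{-1}d\theta.$$

Hence $MT_0D$ is an average of the matrices $Q^{-1}$ with $Q=X^{-1}\cos^2\theta+Y\sin^2\theta$. By Lemma 1, $Q^{-1}\in\mathcal B$, so that $\|Q^{-1}-I\|\le2\|Q-I\|$. Both claims follow by convexity. □

*Lemma 3.* Let $G\succeq I$ and $\Theta\succeq I$ be symmetric and block diagonal with two blocks, and let $N$ be partitioned conformably, with $\|N\Theta\|_G^2\le3$. Let $\tilde N$ have leading block $N_{11}+N_{12}(2I-N_{22})^{-1}N_{21}$ and zeros elsewhere. Then

$$\|N-\tilde N\|^2\le15\left(\|N\Theta\|_G^2-\|\tilde N\Theta\|_G^2\right).\tag{4}$$

*Proof.* Let $a,b,c,d$ be the $G$-norms of blocks 11, 12, 21, 22 of $N\Theta$. Put $s=a^2+b^2+c^2+d^2\le3$ and $v=c/(2-d)$. Then $\|\tilde N\Theta\|_G\le a+bv$ and $\|N-\tilde N\|^2\le(bv)^2+b^2+c^2+d^2$. Since $c+dv=2v$, Lagrange's identity gives

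$$e^2\equiv s-(a+bv)^2=(4-s)v^2+(av-b)^2+(cv-d)^2.$$

Hence $v\le e$, so that $c\le2e$ and $bv\le\sqrt3\,e$. By the Cauchy–Schwarz inequality, $b\le av+|av-b|\le2e$, and likewise $d\le2e$. Thus $\|N-\tilde N\|^2\le15e^2$, which implies (4). □

The last lemma is in the spirit of relative perturbation theory (Li, 1998).

*Lemma 4.* Let $M=U\,\mathrm{Diag}(s_j)V'$ be the singular value decomposition of a nonsingular matrix, and define $q_l(y)=\big(\sum_ju_{lj}^2\tanh^2(y+\log s_j)\big)^{1/2}$. Then $|q_l(y)-q_l(z)|\le|y-z|$ and $\tanh|y-z|\le q_l(y)+q_l(z)$. If $X=MT\,\mathrm{Diag}(e^{y_l})$ with $T$ orthonormal, then

$$\sum_lq_l(y_l)^2\le\|X-I\|^2+\|X^{-1}-I\|^2.\tag{5}$$

*Proof.* The first two claims follow from Minkowski's inequality, because $\tanh|y-z|$ is a metric and $\sum_ju_{lj}^2=1$. For (5), put $a=s_j^2e^{2y_l}$. Then $(U'X)_{jl}=a(U'X'^{-1})_{jl}$, so that

$$(1-a)u_{lj}=[U'(I-X)]_{jl}+a[U'(X'^{-1}-I)]_{jl}.$$

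Divide by $1+a$, note that $(a-1)/(a+1)=\tanh(y_l+\log s_j)$, square, and sum over $j$ and $l$. □

## Global Maximization of f(T)

In this section the conditions of Theorem 1 are assumed. The idea is that the optimal residual matrix has a bounded sum of squares, so that it is large in only a bounded number of directions. It will be shown that these directions can be found, and that they account for all the nonconvexity of the problem.

Put $M=\mathrm{Diag}(\beta_l)^{1/2}W^{-1}C$ and $G=K/\lambda$. The eigenvalues of $G$, and its diagonal elements $g_l=\beta_l/\lambda$, lie in $[1,\kappa]$. For $\mathbf x=M\mathbf t$ we have $\mathbf t'C\mathbf t=\mathbf x'K\mathbf x$ and $\mathbf w_l'\mathbf t=\beta_l^{1/2}\mathbf e_l'K\mathbf x$. Let $c_l$ be the cosine, in the metric $G$, between the unit vector $\mathbf e_l$ and column $\mathbf x_l$ of a matrix $X$, and define

$$\mathrm F(X)=\sum_l\psi_l(\mathbf x_l),\qquad\psi_l(\mathbf x_l)=2g_l(1-c_l).$$

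Then $\mathrm F(MTD)=2(\sum\beta_l-\mathrm f(T))/\lambda$ for every positive diagonal $D$. So we have to minimize F.

Let $T^*$ be an optimal rotation, with cosines $c_l^*$. By (3), $\mathrm F(MT^*)\le\rho^2$, and hence $c_l^*>1/2$. Choose the positive diagonal matrix $D^*$ such that column $l$ of $MT^*D^*$ is the $G$-orthogonal projection of $\mathbf e_l$ on the line spanned by $M\mathbf t_l^*$. Then $E^*=I-MT^*D^*$ satisfies

$$\|E^*\|_G^2=\sum_lg_l(1-c_l^{*2})\le\rho^2.\tag{6}$$

We use a small constant $\delta>0$, to be chosen last. *In this section, all constants in $O(\cdot)$ depend only on $\rho$ and $\kappa$.* In particular, they do not depend on $\delta$, $r$, or the data. We write $X\approx Y$ if $\|X-Y\|=O(\delta)$. A matrix $\Delta$ is called *diffuse* if $\|\Delta\|=O(1)$ and $\|\Delta\|_2=O(\delta)$. If $\Delta$ is diffuse and $\|X-I\|=O(1)$, then

$$X\Delta\approx\Delta\approx\Delta X,\qquad\text{and}\qquad(X+\Delta)^{-1}\approx X^{-1}-\Delta\ \text{ if also }\|X^{-1}\|_2=O(1).\tag{7}$$

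The first rule follows from $\|(X-I)\Delta\|\le\|X-I\|\,\|\Delta\|_2$. The second follows by applying the first to $(X+\Delta)^{-1}\Delta X^{-1}$.

The first task is to estimate $D^*=\mathrm{Diag}(e^{y_l^*})$. The columns of $I-E^*$ have lengths between $1-\rho$ and 2, so each $y_l^*$ lies in the interval from $\log((1-\rho)/s_{\max})$ to $\log(2/s_{\min})$. Cover this interval by a grid of mesh $\delta/r$, which has polynomially many points, and let $y_l$ minimize $q_l$ on the grid. By Lemma 4 and (6),

$$\tanh|y_l-y_l^*|\le2q_l(y_l^*)+\delta/r,\qquad\text{hence}\qquad\sum_l\tanh^2|y_l-y_l^*|=O(1).$$

So only $O(\delta^{-2})$ indices have $|e^{y_l-y_l^*}-1|>\delta$. We try all sets of indices of at most this size, and all grid values for them. This gives a list of polynomial length that contains a matrix

$$D=D^*(I+H^*),\qquad H^*\text{ diagonal},\quad\|H^*\|_2\le\delta,\quad\|H^*\|=O(1).\tag{8}$$

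From now on $D$ is this matrix. Put $X^*=MT^*D$ and $\sigma=(1+\rho)/2$. Then $\|X^*-I\|=O(1)$ and $\|X^*-I\|_2\le\rho+2\delta<\sigma$.

The second task is to parametrize the rotations linearly. Find a matrix $Z$ such that $MZD\in\mathcal B$ and $D^{-1}Z'M^{-1}\in\mathcal B^{-1}$, both within a prescribed distance $O(1)$ of $I$. This is a convex problem by Lemma 1, and $Z=T^*$ is strictly feasible. Lemma 2 then yields an orthonormal $T_0$ such that $X_0=MT_0D$ lies in $\mathcal B$ and $\|X_0-I\|=O(1)$. Consider the affine space

$$\mathcal A=\{D^{-1}(I+\Omega)T_0'M^{-1}:\ \Omega'=-\Omega\}.$$

For $Y\in\mathcal A$, the Cayley transform $T=T_0(I-\Omega)(I+\Omega)^{-1}$ is orthonormal, and

$$X(Y)\equiv2Y^{-1}-X_0=MTD.\tag{9}$$

Put $\Phi(Y)=\mathrm F(X(Y))$. Since $(X^*+X_0)/2\in\mathcal B$, its inverse $Y^*$ exists and lies in $\mathcal B^{-1}$. Hence $I+T_0'T^*$ is nonsingular, so $T^*$ is such a Cayley transform and $Y^*\in\mathcal A$. Thus $Y^*$ minimizes $\Phi$ over $\mathcal A$, and $\|Y^*-I\|=O(1)$.

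The third task is to find a point close to $Y^*$. Let $\mathcal K$ be the convex set of all $S=Y+H/2$, where $Y\in\mathcal A\cap\mathcal B^{-1}$, $H$ is diagonal, $\|H\|_2\le\delta$, and $\|Y-I\|$ and $\|H\|$ are at most a prescribed constant. The constant is taken large enough for $\mathcal K$ to contain $X_0^{-1}$ and $S^*=Y^*+H^*/2$.

For $Y\in\mathcal A$ the diagonal elements of $YX_0$ equal 1, and those of $X_0$ are at least $1-\sigma$. Hence $S$ determines $H$ and $Y$, and

$$\|Y-Y^*\|=O(\|S-S^*\|).\tag{10}$$

Define $E(S)=I-X(Y)(I+H)^{-1}$, so that $E(S^*)=E^*$. By (7),

$$E(S)\approx I-X(Y)+H\approx I+X_0-2S^{-1}.\tag{11}$$

Let $\bar G$ be obtained by rounding the eigenvalues of $G$ down to numbers $1+j\delta$, with $j$ an integer. Then $I\preceq\bar G\preceq G$, and $\bar G$ has $O(1/\delta)$ eigenspaces. Given two matrices $Q_1,Q_2$ of norm $O(1)$ and $O(1/\delta)$ vectors, we construct a projector *adapted* to them as follows. To the given vectors, add the left and right singular vectors of $Q_1$ and $Q_2$ whose singular values exceed $\delta$. Split each vector over the eigenspaces of $\bar G$, and let $\Pi$ be the orthogonal projector on the span of the parts. Then $\Pi$ commutes with $\bar G$, its rank is at most a number $m=O(\delta^{-3})$, and $Q_i-\Pi Q_i\Pi$ is diffuse.

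For $S\in\mathcal K$, let $J=\{l:\|E(S)\mathbf e_l\|_G^2>\delta\}$. Let $\Pi$ be adapted to $X_0-I$, to $S-I$, and to the vectors $\mathbf e_l$ with $l\in J$. Define the diffuse matrices

$$\Delta_0=X_0-I-\Pi(X_0-I)\Pi,\qquad\Delta_1=S-I-\Pi(S-I)\Pi,\qquad\Delta=\Delta_0+2\Delta_1.$$

The *test matrices* of $S$ are the matrices $\boldsymbol\pi_i\boldsymbol\pi_j'$, for an orthonormal basis $\{\boldsymbol\pi_i\}$ of the range of $\Pi$, together with $\bar G\Delta/\|\bar G\Delta\|$ if $\Delta\ne0$. They have unit norm and can be computed from $S$. Put $\eta=\delta/m$.

*Lemma 5.* If $S\in\mathcal K$ and $|\langle S^*-S,Q\rangle|\le\eta$ for every test matrix $Q$ of $S$, then $\|S^*-S\|=O(\delta^{1/2})$.

*Proof.* Put $\Xi=S^*-S$. By assumption, $\Pi\Xi\Pi\approx0$ and $\langle\Xi,\bar G\Delta\rangle=O(\delta)$. Partition all matrices according to the range of $\Pi$ and its orthogonal complement. The matrices $\bar X_0=X_0-\Delta_0$ and $\bar S=S-\Delta_1$ are block diagonal, with second block $I$. The matrix $\bar S^*=\bar S+\Xi-\Pi\Xi\Pi$ has the same leading block as $\bar S$. Define

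$$N=I+\bar X_0-2(\bar S^*)^{-1},\qquad\tilde N=I+\bar X_0-2\bar S^{-1}.$$

By (7) and (11), $E^*\approx N+\Delta$ and $E(S)\approx\tilde N+\Delta$. Moreover,

$$N-\tilde N=2\bar S^{-1}(\Xi-\Pi\Xi\Pi)(\bar S^*)^{-1}.\tag{12}$$

Only the leading block of $\tilde N$ is nonzero, whereas that block of $\bar G\Delta$ vanishes. So $\langle\tilde N,\bar G\Delta\rangle=0$. Since $\bar G\Delta$ is diffuse, (7) and (12) then give $\langle N,\bar G\Delta\rangle=2\langle\Xi,\bar G\Delta\rangle+O(\delta)=O(\delta)$.

Now let $\Theta\succeq I$ be any diagonal matrix with $\theta_l=1$ for $l\notin J$ and $\|\Theta^2-I\|=O(1)$. It commutes with $\Pi$, and $\Delta\Theta^2\approx\Delta$. Hence

$$\begin{aligned}\|E^*\Theta\|_G^2&=\|N\Theta\|_{\bar G}^2+\|\Delta\|_{\bar G}^2+O(\delta),\\ \|E(S)\Theta\|_G^2&=\|\tilde N\Theta\|_{\bar G}^2+\|\Delta\|_{\bar G}^2+O(\delta).\end{aligned}\tag{13}$$

Take first $\Theta=I$. Then $\|N\|_{\bar G}<1$ by (6), so $2I-N_{22}$ is nonsingular. The inverse of the leading block of $\bar S^*$ is the Schur complement of the trailing block in $(\bar S^*)^{-1}=(I+\bar X_0-N)/2$. Therefore

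$$\tilde N_{11}=N_{11}+N_{12}(2I-N_{22})^{-1}N_{21}.$$

Lemma 3 and (13) now give $\|E(S)\|_G^2\le\rho^2+O(\delta)<1$. It follows that the cosines $c_l$ of $X(Y)$ are positive, and that $g_l(1-c_l^2)\le\|E(S)\mathbf e_l\|_G^2$.

Next take $\theta_l^2=2/(c_l+c_l^*)$ for $l\in J$. This choice is admissible, because $0\le\theta_l^2-1\le2(1-c_l^2)+2(1-c_l^{*2})$. For $l\in J$ we have

$$2(c_l^*-c_l)=\theta_l^2\left[(1-c_l^2)-(1-c_l^{*2})\right].$$

For $l\notin J$ we have $2(1-c_l)\le(1+\delta)(1-c_l^2)$ and $2(1-c_l^*)\ge1-c_l^{*2}$. Multiplying by $g_l$, summing, and using the optimality of $Y^*$ and (13), we obtain

$$0\le\Phi(Y)-\Phi(Y^*)\le\|\tilde N\Theta\|_{\bar G}^2-\|N\Theta\|_{\bar G}^2+O(\delta).$$

Since $c_l^*>1/2$, we have $\theta_l^2(1-c_l^{*2})\le6(1-c_l^*)$ for all $l$. Hence $\|N\Theta\|_{\bar G}^2\le3\rho^2+O(\delta)\le3$. Lemma 3 yields $\|N-\tilde N\|^2=O(\delta)$, and the claim follows from (12). □

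Lemma 5 leads to a finite search, of the type used by Frieze and Kannan (1999). We grow a tree with root $X_0^{-1}$. The children of $S$ are the projections on $\mathcal K$ of $S\pm\eta Q$, for all test matrices $Q$ of $S$. If $S$ violates the condition of Lemma 5, then one of its children is closer to $S^*$ by at least $\eta^2$ in squared distance. The root is at distance $O(1)$ from $S^*$. Hence a node at depth $O(\eta^{-2})$ or less satisfies the condition. By (10), this node gives $Y_1\in\mathcal A$ with

$$\|Y_1-Y^*\|=O(\delta^{1/2}).\tag{14}$$

The size of the tree is bounded in terms of $\rho$, $\kappa$, and $\delta$ alone.

The last task is to pass from (14) to arbitrary accuracy. The function $\Phi$ need not be convex near $Y^*$, but it is so in all but a few directions.

*Lemma 6.* There is a constant $c>0$, depending only on $\rho$ and $\kappa$, such that the Hessian of $\Phi$ on $\mathcal A$ at $Y^*$ has at most $k=O(\delta^{-6})$ eigenvalues below $c$.

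*Proof.* Along a line $Y^*+tV$ in $\mathcal A$, the first two derivatives of $X(Y)$ at $t=0$ are $Z=-2Y^{*-1}VY^{*-1}$ and $ZY^*Z$. The gradient of F at $X^*$ is $-2G\Gamma$, where column $l$ of $\Gamma$ is $E^*\mathbf e_l/(c_l^*(1+h_l^*))$. Hence the second derivative of $\Phi$ along the line is

$$\Phi''=\sum_l\mathbf z_l'\nabla^2\psi_l(\mathbf x_l^*)\mathbf z_l-2\langle G\Gamma,ZY^*Z\rangle.\tag{15}$$

Because $(1-c_l^{*2})/c_l^{*2}\le6(1-c_l^*)$, we have $\|\Gamma\|_G^2\le3\rho^2(1-\delta)^{-2}\le3$.

Let $P$ be diagonal with $p_l=\mathbf e_l'G\mathbf z_l/g_l$, and put $\hat Z=Z-P$. By (9), $X^{*-1}Z$ is diagonally similar to a skew-symmetric matrix, so its diagonal is zero. The diagonal elements of $X^{*-1}$ are at least $1/2$. Hence $\|P\|=O(\|\hat Z\|)$, and so $\|Z\|$ and $\|V\|$ are $O(\|\hat Z\|)$.

Let $\Pi$ be adapted to $\Gamma$ and $Y^*-I$. We impose the following $O(\delta^{-6})$ linear conditions on $V$:

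(a) $\Pi Z\Pi=0$;

(b) $p_l=0$ whenever the $l$-th diagonal element of $\Pi$ exceeds $\delta^2$;

(c) $\mathbf z_l$ is $G$-orthogonal to $\mathbf e_l$ and $\mathbf x_l^*$ whenever $\|\mathbf x_l^*-\mathbf e_l\|>\delta$.

For a column covered by (c), $\hat{\mathbf z}_l=\mathbf z_l$, and its term in (15) equals $2\|\hat{\mathbf z}_l\|_G^2/(c_l^*(1+h_l^*)^2)$. For any other column, the term is within $O(\delta)\|\mathbf z_l\|^2$ of $\mathbf z_l'\nabla^2\psi_l(\mathbf e_l)\mathbf z_l=2\|\hat{\mathbf z}_l\|_G^2$. So the sum in (15) is at least $2\|\hat Z\|_G^2-O(\delta)\|Z\|^2$.

In the inner product in (15), replace $G\Gamma$ by $\bar G\Pi\Gamma\Pi$ and $Y^*$ by $I+\Pi(Y^*-I)\Pi$. Both changes have spectral norm $O(\delta)$, so the error is $O(\delta)\|Z\|^2$. By (a), what remains is

$$\langle\bar G_{11}\Gamma_{11},Z_{12}Z_{21}\rangle\le\sqrt3\,\|Z_{12}\|_{\bar G}\|Z_{21}\|\le\tfrac{\sqrt3}2\|\hat Z\|_G^2+O(\delta)\|Z\|^2.$$

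The last step uses $\|\Pi P\|=\|P\Pi\|\le\delta\|P\|$, which follows from (b). Thus $\Phi''\ge(2-\sqrt3-O(\delta))\|\hat Z\|_G^2\ge c\|V\|^2$ on a subspace of codimension $O(\delta^{-6})$. The Courant–Fischer theorem completes the proof. □

The convex directions can now be eliminated by a Lyapunov–Schmidt reduction. Each $\psi_l$ is holomorphic on complex balls of fixed radius around $\mathbf x_l^*$ and $\mathbf e_l$. It is bounded there, and it vanishes to second order at $\mathbf e_l$, so it is $O(\|\mathbf x-\mathbf e_l\|^2)$ on these balls. Hence $\Phi$ is holomorphic and $O(1)$ on a complex ball around $Y^*$ whose radius depends only on $\rho$ and $\kappa$. By Cauchy's estimates, its first three derivatives are $O(1)$ on the ball of half that radius.

By (14) and Lemma 6, the gradient of $\Phi$ at $Y_1$ is $O(\delta^{1/2})$, and its Hessian there has at most $k$ eigenvalues below $c/2$. Write $Y=Y_1+u+v$, with $u$ in the span of the corresponding eigenvectors and $v$ in its orthogonal complement. Let $\mathcal H$ be the restriction of this Hessian to the complement. For complex $u$ and $v$ of norm at most $s$, the map

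$$v\mapsto v-\mathcal H^{-1}\nabla_v\Phi(Y_1+u+v)\tag{16}$$

has values of norm $O(\delta^{1/2}+s^2)$ and derivative $O(s)$. We choose a small constant $s$, and then fix $\delta$. In this way (16) maps the ball $\|v\|\le s$ into itself with contraction factor $1/2$, and $\|Y_1-Y^*\|\le s/2$.

The fixed point $v(u)$ of (16) is holomorphic in $u$, and real for real $u$. Put $\chi(u)=\Phi(Y_1+u+v(u))$. The stationary point $Y^*$ gives a fixed point of (16). Hence the minimum of $\chi$ over real $u$ with $\|u\|\le s/2$ equals $\Phi(Y^*)$.

The function $\chi$ has at most $k$ variables, and it is holomorphic and $O(1)$ for $\|u\|<s$. So its Taylor polynomial of degree $q$ approximates it within $O(2^{-q})$ for $\|u\|\le s/2$, and a degree proportional to $\log(1/\varepsilon)$ suffices. Since $k$ is fixed, the coefficients can be computed in polynomial time, by applying the trapezoidal rule to Cauchy's formula on a small torus. The rule converges geometrically, and so does the iteration (16) that evaluates $\chi$.

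Finally, a polynomial in a fixed number of variables can be minimized over a ball, to accuracy $\varepsilon$, in time polynomial in its degree, the length of its coefficients, and $\log(1/\varepsilon)$ (Renegar, 1992). Because $\lambda\le1$, an error of at most $\varepsilon$ in $\Phi$ gives an error of at most $\varepsilon$ in f.

## Schematic Overview of the Algorithm

Step 1. Compute $M$, $G$, and $\bar G$.

Step 2. Form the list of scaling matrices described above (8).

For each $D$ in the list:

Step 3. Solve the convex problem for $Z$, and set $T_0:=Z(Z'Z)^{-1/2}$.

Step 4. Grow the search tree in $\mathcal K$.

Step 5. For each node, extract $Y_1$, minimize the Taylor polynomial of $\chi$, and obtain $T$ from (9).

Step 6. After all $D$ have been treated, return the $T$ with the largest value of f.

A branch is abandoned if it is infeasible or exceeds the time bound that holds for the correct branch. Wrong branches do no harm, since every candidate is orthonormal.

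It remains to consider finite precision. The matrices $M$ and $D$ and their inverses have norms at most exponential in the length of the input. On the correct branch, the convex problems are bounded and, in their free parameters, contain a ball whose radius is at least inverse exponential. So the ellipsoid method solves them to exponentially small error in polynomial time (Grötschel, Lovász, & Schrijver, 1988). The spectral cutoffs need not be exact, because the proofs use only the stated orders of magnitude. Polynomially many digits therefore suffice throughout. The output is made exactly orthonormal by writing it as a product of reflections and rounding their normal vectors. This proves Theorem 1. □

To prove the Corollary, put $\tau=\sum(1-\beta_l^2)\le2\sum(1-\beta_l)\le\rho^2$. The matrix $I-W'C^{-1}W$ is positive semidefinite with trace $\tau$, and $1/2<\beta_l\le1$. So $W$ is nonsingular, and the eigenvalues of $K$ lie in $[1-\tau,2]$. Moreover, $2(\sum\beta_l-f^*)\le\rho^2-\tau\le\rho^2\lambda$. Theorem 1 thus applies with $\kappa=2/(1-\rho^2)$. □

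## Limits on the Performance of Any Algorithm

In this section and the Appendix, symbols other than those in (1) are used afresh. For a symmetric $d\times d$ matrix $R$ with zero diagonal, let

$$\Psi(\mathbf x)=\sum_{j\ne l}(r_{jl}-x_jx_l)^2.$$

This is the minres criterion for one common factor (Harman & Jones, 1966). Related decompositions are known to be NP-hard when the number of factors is part of the input (Tunçel, Vavasis, & Xu, 2022). Here a version for one factor is needed, which is proven in the Appendix.

*Lemma 7.* From an instance of the NP-complete exact cover problem (Karp, 1972), one can construct in polynomial time a matrix $R$ with $\|R\|_2\le1$, a number $\Psi_0$, and an inverse polynomial $\zeta>0$, with the following properties. If the instance is solvable, then $\Psi(\mathbf x)\le\Psi_0$ for some $\mathbf x$ with $\|\mathbf x\|^2\le2$. Otherwise, $\Psi(\mathbf x)\ge\Psi_0+\zeta$ for all $\mathbf x$.

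*Proof of Theorem 2.* Fix $m\ge16$ such that $\ell\equiv m(1-(1-1/m)^{1/2})\le1/2+\gamma/2$. Note that $\ell<.51$. Let $\mathbf v$ be the $m$-vector with all elements $m^{-1/2}$, and put $P=I-\mathbf v\mathbf v'$. For a small $\eta>0$, take $r=m+d$, $B=I$, and

$$A=\begin{pmatrix}\eta^{-3}P+\eta^3\mathbf v\mathbf v'&0\\0&I+\eta R/2\end{pmatrix}.$$

In this proof, $O(\cdot)$ may hide polynomials in $d$. We show that

$$\ell+\tfrac18\eta^2\inf\Psi-O(\eta^3)\ \le\ r-f^*\ \le\ \ell+\tfrac18\eta^2\min_{\|\mathbf x\|^2\le2}\Psi(\mathbf x)+O(\eta^3).\tag{17}$$

For a suitable inverse polynomial $\eta$, it follows that $f^*\ge r-1/2-\gamma$, and that knowing $f^*$ to within $\eta^2\zeta/32$ decides the exact cover instance.

For the upper bound, let $T$ be the rotation in the plane of $(\mathbf v',\mathbf 0')'$ and $(\mathbf 0',\mathbf x')'$ whose trailing block is $(I-\eta\mathbf x\mathbf x')^{1/2}$. The first $m$ columns of $AT$ are $\eta^{-3}P\mathbf e_l+O(1)$, with $P\mathbf e_l$ padded by zeros. They contribute $\ell+O(\eta^3)$ to $r-\mathrm f(T)$. The other columns have upper block $O(\eta^3)$ and lower block $I+\eta(R-\mathbf x\mathbf x')/2+O(\eta^2)$. They contribute $\eta^2\Psi(\mathbf x)/8+O(\eta^3)$.

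For the lower bound, let $T$ be optimal. By the upper bound, $r-f^*\le.52$, so every congruence is at least $.48$. For $l>m$ we have $|\mathbf e_l'A\mathbf t_l|\le2$, and hence $\|A\mathbf t_l\|\le5$. Therefore $PT_{12}=O(\eta^3)$, and the orthonormality of $T$ gives

$$PT_{11}T_{11}'P=P+O(\eta^6),\qquad PT_{11}T_{21}'=O(\eta^3).\tag{18}$$

Suppose that some column of $PT_{11}$ is shorter than $\eta^3$. By (18), the other $m-1$ columns are then within $O(\eta^6)$ of an orthonormal basis of the range of $P$. Up to $O(\eta^3)$, the sum of their congruences is at most the sum of the singular values of $P$ with one column deleted, which is $m-2+m^{-1/2}$. This would give $r-f^*\ge3/4-O(\eta^3)$, a contradiction.

So all columns of $PT_{11}$ have length at least $\eta^3$. Each of the first $m$ congruences is then at most $(1-1/m)^{1/2}+\eta^3$, and these columns contribute at least $\ell-m\eta^3$ to $r-f^*$. Let $L$ be the contribution of the other columns. By the upper bound, $L=O(\eta^2)$.

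By (18), the rows of $T_{21}$ lie within $O(\eta^3)$ of the one-dimensional null space of $PT_{11}$. Hence the trailing block $V=(I+\eta R/2)T_{22}$ of $AT$ satisfies

$$VV'=I+\eta(R-\mathbf x\mathbf x')+O(\eta^2)$$

for some $\mathbf x$. The columns of $V$ have length at most $1+\eta$, and $1-\phi^2\le2(1-\phi)$. So $\sum_{j\ne l}v_{jl}^2\le2(1+\eta)^2L$, and the off-diagonal elements of $V$ are $O(\eta)$. For $j\ne l$ it follows that

$$\eta(r_{jl}-x_jx_l)=v_{jl}v_{ll}+v_{jj}v_{lj}+O(\eta^2).$$

Squaring and summing gives $\eta^2\Psi(\mathbf x)\le4\sum_{j\ne l}v_{jl}^2+O(\eta^3)\le8L+O(\eta^3)$. This proves (17). □

*Proof of Theorem 3.* Unless P = NP, the minimum size of a vertex cover in graphs with all degrees equal to 3 cannot be approximated in polynomial time within some fixed factor greater than 1 (Alimonti & Kann, 2000). Take such a graph with $p$ vertices, and an integer $k\le p$. Put $n=r=8p+3p/2+k+1$. Label one coordinate by 0, one by each vertex, and one by each edge, and call the rest spare.

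Let $A$ be diagonal, with element $\eta^{-1}$ at coordinate 0, elements 1 at the vertices and edges, and elements $\eta$ at the spare coordinates. The columns of $B$ are of three kinds:

- for each vertex $i$, with edges $a,b,c$, the eight vectors $\mathbf e_i\pm\mathbf e_a\pm\mathbf e_b\pm\mathbf e_c$;
- for each edge $a$, the vector $\mathbf e_a$;
- $k+1$ copies of $\mathbf e_0$.

Suppose that $\{i_1,\dots,i_k\}$ is a vertex cover. We form a matrix $V$ on the nonspare coordinates. Multiply the columns of $B$ for vertex $i$ by $\eta^{1/2}$ if $i$ is in the cover, and by $(\eta+1/8)^{1/2}$ otherwise. Multiply the column for an edge by $(\eta+1)^{1/2}$ if both its ends are in the cover, and by $\eta^{1/2}$ otherwise. For the last $k+1$ columns take $(\mathbf e_0,\mathbf e_{i_1},\dots,\mathbf e_{i_k})Q$, where $Q$ is orthonormal with a constant positive first row.

Then $VV'$ is diagonal, with elements $1$, $1+8\eta$, and $1+17\eta$. Normalize the rows of $V$ and complete them to an orthonormal $T$. Every congruence is then $1-O(\eta+k\eta^2)$, with an absolute constant. This is at least $1-\varepsilon$ for an inverse polynomial $\eta$.

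Conversely, let $T$ be any orthonormal matrix, and put $L=\sum(1-\phi_l^2)\le2(r-\mathrm f(T))$. For a column $l$ of the first or second kind, write the part of $\mathbf t_l$ on the vertices and edges as $\alpha_l\mathbf b_l+\mathbf n_l$, with $\mathbf n_l\perp\mathbf b_l$. This part is unchanged by $A$ and has length at most 1, so $\|\mathbf n_l\|^2\le1-\phi_l^2$. Hence the matrix $N$ with columns $\mathbf n_l$ satisfies $\|N\|^2\le L$.

Let $x_i$ be the sum of $\alpha_l^2$ over the eight columns for vertex $i$, and put $U=\{i:x_i\le.64\}$. If an edge has no end in $U$, its row in the matrix $(\alpha_l\mathbf b_l)$ is longer than $1.13$. Its row in $N$ is then longer than $.13$. So there are at most $60L$ such edges.

The rows of $(\alpha_l\mathbf b_l)$ indexed by $U$ have disjoint supports and lengths at most $.8$. The vectors supported on $U$ and orthogonal to the last $k+1$ columns of $T$ form a space of dimension at least $|U|-k-1$. A unit vector $\mathbf u$ in this space satisfies $1=\|\mathbf u'T\|\le.8+\|\mathbf u'N\|$. Hence $|U|\le k+1+25L$. Adding one end of each uncovered edge to $U$, we obtain a cover of size at most $k+1+85L$.

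Now run the supposed algorithm for every $k$, and keep the smallest cover. When $k$ is the minimum cover size, we have $k\ge p/2$, $r\le12p$, and $L\le2\delta_0r$. The approximation factor is therefore at most $1+4080\delta_0+2/p$. This is impossible if $\delta_0$ is small enough. □

## Discussion

The results distinguish two possible sources of difficulty in congruence rotation. Unequal importance of the factors spoils the Procrustes start, but below the threshold it does not prevent global maximization in polynomial time. What matters is whether the loss is large enough to let the rescaled columns of $AT$ become nearly dependent. Below $\lambda/2$ this is excluded by (6). The construction for Theorem 2 spends a loss just above $\lambda/2$ on one such dependency, and the direction that is set free then has to solve a common factor problem.

For a target with orthogonal columns, the threshold corresponds to a mean congruence of $1-1/(2r)$. For ten factors this is $.95$, the value usually taken to indicate equal factors (Lorenzo-Seva & ten Berge, 2006). Condition (3) can be confirmed without knowing $f^*$, since any rotation that satisfies it in place of $T^*$ shows that it holds.

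Some limitations should be noted. The algorithm has not been implemented, and the degree of its time bound grows as $\rho$ approaches 1 or $\kappa$ increases. The theorems do not say when the majorization algorithm of Kiers and Groenen reaches the global maximum, and the hardness results concern worst cases rather than typical data. The boundary case $\rho=1$ and the removal of the bound $\kappa$ remain open. The proof of Theorem 3 applies unchanged to the mean squared congruence of Koschat and Swayne (1991), but the threshold has been derived only for Brokken's criterion.

## Appendix

To prove Lemma 7, write the exact cover instance as $N\mathbf z=\mathbf 1$, with $N$ a binary matrix and $\mathbf z$ a binary unknown. Put $Q=(N,\ N\mathbf 1-2\cdot\mathbf 1)$, and let $p$ be its number of columns. The instance is solvable iff $Q\mathbf s=\mathbf 0$ for some $\mathbf s\in\{-1,1\}^p$. Like Shu (2026), we use a function on the sphere that favors sign vectors. Define

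$$\mu=\min_{\|\mathbf a\|=1}\Big(\|Q\mathbf a\|^2+\sum_ia_i^4\Big).$$

If the instance is solvable, then $\mu=1/p$. Otherwise, let $e$ be the distance from $\mathbf a$ to the nearest vector $p^{-1/2}\mathbf s$. Then $\sum a_i^4-1/p=\sum(a_i^2-1/p)^2\ge e^2/p$, and $p^{-1/2}\le\|Q\mathbf a\|+\|Q\|_2e$. By the Cauchy–Schwarz inequality,

$$\mu\ge\frac1p+\frac1{p(1+p\|Q\|^2)}.\tag{19}$$

One can construct in polynomial time a sign matrix with $p$ columns and $O(p^2)$ rows in which any set of at most four columns contains all sign patterns equally often (Alon, Babai, & Itai, 1986). Repeat its rows to obtain $d$ rows, where $d$ is a sufficiently large polynomial in the size of the instance. Divide the result by $d^{1/2}$ and call it $U$. Then

$$U'U=I,\qquad\sum_j(U\mathbf a)_j^4=\Big(3\|\mathbf a\|^4-2\sum_ia_i^4\Big)\Big/d.$$

Let $R$ be the off-diagonal part of the rational matrix $U(I-Q'Q/d)U'$. Below, $O(\cdot)$ may hide polynomials in the size of the instance that do not depend on $d$. The deleted diagonal elements are $p/d+O(d^{-2})$, and $\|R\|_2\le1$.

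Write a unit vector as $\mathbf x=U\mathbf a+\mathbf y$, with $U'\mathbf y=\mathbf 0$. Put $\tau=\|\mathbf y\|$ and $q=\sum x_j^4$. Then

$$\mathbf x'R\mathbf x=1-\tau^2-(p+\|Q\mathbf a\|^2)/d+O(d^{-2}).\tag{20}$$

We have $\Psi(t\mathbf x)=\|R\|^2-2t^2\mathbf x'R\mathbf x+t^4(1-q)$. Its minimum over $t$ is $\|R\|^2-\mathrm g(\mathbf x)$, where $\mathrm g(\mathbf x)=(\mathbf x'R\mathbf x)^2/(1-q)$ if $\mathbf x'R\mathbf x>0$, and $\mathrm g(\mathbf x)=0$ otherwise. We claim that

$$\sup\mathrm g=1+(3-2p-2\mu)/d+O(d^{-2}).\tag{21}$$

Taking $\mathbf y=\mathbf 0$ and $\mathbf a$ optimal for $\mu$ gives a value of this form, with $t^2\le2$. It remains to prove the upper bound.

If $q>1/2$, then $\omega^2\equiv1-x_j^2<1/2$ for some $j$. In that case $1-q\ge2\omega^2(1-\omega^2)\ge\omega^2$, and $\mathbf x'R\mathbf x\le2\omega\|R\mathbf e_j\|+\omega^2$. Since $\|R\mathbf e_j\|=O(d^{-1/2})$, it follows that $\mathrm g(\mathbf x)<.6$.

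So we may assume that $q\le1/2$ and $\mathrm g(\mathbf x)\ge.9$. By (20), this implies $\tau^2\le1/3$. The elements of $U\mathbf a$ are $O(d^{-1/2})$. With $q_0=\sum(U\mathbf a)_j^4=O(1/d)$, expansion of $q$ gives

$$q\le q_0+O(\tau/d)+O(d^{-1/2})\tau^2+\tau^4\le q_0+.4\tau^2+O(d^{-2}).$$

Hence $-\log(1-q)\le q+q^2\le q_0+\tau^2+O(d^{-2})$. Together with (20), this yields

$$\log\mathrm g(\mathbf x)\le-\tau^2+\Big(3\|\mathbf a\|^4-2p-2\|Q\mathbf a\|^2-2\sum_ia_i^4\Big)\Big/d+O(d^{-2}).$$

Since $\|\mathbf a\|^2=1-\tau^2$, normalizing $\mathbf a$ changes the second term by $O(\tau^2/d)$, which is absorbed by $-\tau^2$. This proves (21).

By (19) and (21), Lemma 7 holds for large enough $d$, with

$$\zeta=\frac1{dp(1+p\|Q\|^2)},\qquad\Psi_0=\|R\|^2-1-\frac{3-2p-2/p}d+\frac\zeta2.\qquad\square$$
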